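# A Connectedness Threshold for Biobjective Spanning Trees with Random Integer Costs on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighborhood search can reach all efficient solutions of a multiple objective combinatorial optimization problem if they form a connected graph. This property fails in the worst case, but it is almost always observed in experiments. We locate its threshold for random biobjective spanning tree problems. Let a connected graph have $n$ nodes, bounded maximum degree and average degree at least three, and draw all cost coefficients independently and uniformly from $\{1,\dots,R\}$, $R\ge5$. If $n\ge CR^2\ln R$, the efficient trees are connected by single edge exchanges with high probability. If $n=o(R^2\ln R)$, they are non-connected with probability bounded away from zero, and with high probability if also $R=o(n)$. The positive part rests on a criterion that applies to every biobjective $\{0,1\}$-problem with integer costs. For any fixed number of objectives, we also prove connectedness for random spanning tree problems on bounded-degree graphs with many short cycles when $R$ is at most a small power of $n$. Finally, efficient integer flows are connected by unit cycle augmentations whenever capacities and supplies have a sufficiently large common divisor.

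**Keywords:** Multiple objective combinatorial optimization; connectedness; average-case analysis; spanning trees; neighborhood search

## 1 Introduction and problem formulation

Many methods for multiple objective combinatorial optimization (MOCO) pass from one efficient solution to the next by a small change. Counterexamples show that this can miss efficient solutions for nearly all classical problems, yet such examples are hard to find by random sampling. This article proves that the behavior of large random instances depends on the range of the cost coefficients.

We consider problems of the form

$$\min\; c(x)=\sum_{e\in E}c(e)x_e\qquad\text{s.t.}\quad x\in X,$$

where $\emptyset\ne X\subseteq\{0,1\}^E$ and $c(e)=(c^1(e),\dots,c^p(e))\in\mathbb Z^p$. The elements of $Y=c(X)$ are called *outcomes*. Vectors are compared componentwise. A solution $x'$ *dominates* $x$ if $c(x')\le c(x)$ and $c(x')\ne c(x)$. The undominated solutions form the *efficient set* $X_E$. For a weight vector $\lambda$, put

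$$\operatorname{loss}_\lambda(x)=\lambda^Tc(x)-\min_{x'\in X}\lambda^Tc(x').$$

A solution is *supported* if its loss is zero for some $\lambda>0$. Supported solutions are efficient, and lexicographic optima are supported.

**Definition 1.1** *Two solutions are adjacent if they span an edge of $\operatorname{conv}X$. The set $X_E$ is connected if it induces a connected graph under this relation.*

This is the MILP-based adjacency of Gorski, Klamroth and Ruzika (2011). For spanning trees and for the knapsack problems below, it means that exactly one element is exchanged.

**Definition 1.2** *Fix an integer $K$. A graph is admissible if it is connected and loopless and has $n$ nodes, at least $3n/2$ edges and maximum degree at most $K$. Parallel edges are allowed. A random instance of range $R$ has independent cost vectors, each uniform on $[R]^p$, where $[R]=\{1,\dots,R\}$.*

"With high probability" means with probability tending to one as $n\to\infty$. The range $R$ may depend on $n$.

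### Literature review

Isermann (1977) established connectedness for multiple objective linear programs. Ehrgott and Klamroth (1997) disproved it for shortest paths and spanning trees. They conjectured, however, that non-connected spanning tree instances are unlikely in practice. Przybylski et al. (2006) transferred the counterexample to flows.

Gorski, Klamroth and Ruzika (2011) gave counterexamples for knapsack, assignment and further problems. They found few non-connected instances among millions with random integer coefficients, and they asked for a theoretical average-case analysis and for an understanding of the role of the data. Liefooghe et al. (2011) reported further experiments.

The closest positive results require special coefficients: a constant sum of the two objectives (da Silva et al., 2004), or binary coefficients in all objectives but one (Gorski, Paquete and Pedrosa, 2012; Gorski, Klamroth and Sudhoff, 2021). Bachtler et al. (2026) use adjacency to compute extreme supported outcomes. Proximity theorems for matroids (Eisenbrand et al., 2024; Liu et al., 2026) bound the distance between certain bases, but do not make the intermediate bases efficient. Smoothed analysis (Brunsch and Röglin, 2015) bounds the size of $X_E$ rather than describing its adjacency graph.

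### Contribution of this work

Our main result shows that, on admissible graphs, the expectation of Ehrgott and Klamroth is asymptotically correct for ranges up to order $\sqrt{n/\ln n}$ and incorrect beyond that order.

**Theorem 1.1** *Consider a random biobjective spanning tree instance of range $R\ge5$ on an admissible graph. There are $C,\delta>0$, depending only on $K$, such that the following hold.*

*(a) $X_E$ is non-connected with probability at most $CR^4e^{-\delta n/R^2}$. In particular, it is connected with high probability if $n\ge CR^2\ln R$.*

*(b) If $n=o(R^2\ln R)$ and $R=o(n)$, then $X_E$ is non-connected with high probability.*

*(c) If $n=o(R^2\ln R)$, then the probability that $X_E$ is non-connected has positive lower limit.*

Section 2 gives two deterministic conditions for connectedness. Neither requires the efficient solutions to be supported. Section 3 proves part (a) and treats more objectives, knapsacks and flows. Section 4 proves parts (b) and (c), and Section 5 lists open questions. Unless stated otherwise, constants depend only on $K$ and may change from line to line.

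## 2 Sufficient conditions for connectedness

We start with two standard facts.

**Lemma 2.1** *(i) A solution of positive loss has a neighbor of smaller loss. (ii) Any two supported solutions are joined by a path on which any two consecutive solutions are optimal for a common $\lambda>0$.*

**Proof:** Part (i) is the optimality criterion of linear programming. For (ii), move $\lambda$ along the segment between the two weights. The optimal face changes finitely often, and at each change it contains the optimal faces just before and just after. The graph of every face is connected. □

It therefore suffices to join each efficient solution, within $X_E$, to a supported one.

### 2.1 Outcome sets without gaps

Let $p=2$ and $Q=\operatorname{conv}Y+\mathbb R^2_{\ge0}$.

**Definition 2.1** *A gap is an integer point $y\in\operatorname{int}Q$ such that no outcome $y'$ satisfies $y'\le y$.*

**Theorem 2.1** *If a biobjective $\{0,1\}$-problem with integer costs has no gap, then $X_E$ is connected.*

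**Proof:** Let $x$ be efficient but not supported, and let $y=c(x)$. Then $y\in\operatorname{int}Q$. Since there is no gap and $x$ is efficient, neither $y-(1,0)$ nor $y-(0,1)$ lies in $\operatorname{int}Q$. Let $I$ be the segment between these two points and $H$ the line through them.

Suppose that $I$ meets $\operatorname{int}Q$. By convexity, $H\cap Q\subseteq I$. An outcome $q$ minimizing $q_1+q_2$ lies strictly below $H$, so $q+(d,0)$ and $q+(0,d)$ belong to $H\cap Q$ for some integer $d\ge1$. This forces $d=1$ and $q=y-(1,1)$, which contradicts the efficiency of $x$.

Hence some $\lambda\ne0$ separates $I$ from $\operatorname{int}Q$, that is,

$$0<\operatorname{loss}_\lambda(x)\le\min\{\lambda_1,\lambda_2\}.$$

In particular, $\lambda>0$. Since the costs are integers, passing to a dominating solution lowers the loss by at least $\min\{\lambda_1,\lambda_2\}$. Every solution of smaller loss than $x$ is therefore efficient. Lemma 2.1(i) now gives a path in $X_E$ from $x$ to a supported solution. □

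Gaps can be detected next to a single edge of the polytope.

**Lemma 2.2** *If a gap exists, then there are a gap $y$, adjacent solutions $x,x'$ and integers $0<j_i<u_i$ for $i=1,2$, such that*

$$c(x')-c(x)=(u_1,-u_2),\qquad y-c(x)=(j_1,-j_2),\qquad 0<u_2j_1-u_1j_2\le\min\{u_1,u_2\},\tag{1}$$

*and $x,x'$ are both optimal for $\lambda=(u_2,u_1)$.*

**Proof:** Choose a componentwise minimal gap $y$. Its first coordinate lies strictly between those of the two lexicographic optima. The path of Lemma 2.1(ii) between these optima thus has consecutive solutions $x,x'$ with $c^1(x)\le y_1<c^1(x')$.

Since $y$ is a gap, $y_2<c^2(x)$. Moreover, $y$ lies strictly above the line through $c(x)$ and $c(x')$. This gives all assertions except the last inequality in (1). If that inequality failed, $y-(1,0)$ or $y-(0,1)$ would lie strictly above an inner point of the segment from $c(x)$ to $c(x')$. It would then be a smaller gap. □

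### 2.2 Repeated cost differences

The second condition allows any number of objectives. A move preserves efficiency if every solution dominating its result could undo its effect on the costs. The idea that abundant moves make bounds irrelevant goes back to Gomory (1965).

**Theorem 2.2** *Let $X=X_0\times\{0,1\}^N$, and call the last $N$ variables free items. Let $\Delta\ge1$ bound $\|c(x)-c(x')\|_\infty$ for adjacent $x,x'$. Let $D$ be the set of those differences $c(x)-c(x')$ that have both a positive and a negative entry. If, for each $v\in D$, at least $t=(2p\Delta)^{3p}$ free items have cost $v$ or $-v$, then $X_E$ is connected.*

**Proof:** Put $s=p!\,\Delta^p$. Let $A(x)$ be the set of $v\in D$ for which at least $s$ free items each add $v$ to the cost when flipped in $x$.

*Step 1: For efficient $x$ there is an integer vector $\lambda$ with $1\le\lambda_i\le p!\,\Delta^{p-1}$ and $\lambda^Tv\ge0$ on $A(x)$.*

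Consider the cone $\{\lambda\ge0:\lambda^Tv\ge0\text{ for }v\in A(x)\}$. Suppose that $\lambda_i$ vanishes on it. By Farkas' lemma, the negative $i$-th unit vector is then a nonnegative combination of $A(x)$ and the unit vectors. Carathéodory's theorem and Cramer's rule give integers $0\le k_v\le s$ for which $\sum_{v\in A(x)}k_vv$ is nonpositive and nonzero. The corresponding flips produce a solution dominating $x$, which is impossible.

Thus each coordinate is positive on some extreme ray of the cone. Each ray has an integer generator with entries at most $(p-1)!\,\Delta^{p-1}$. The sum of $p$ such generators is the required $\lambda$.

*Step 2: Every efficient $x$ has $\operatorname{loss}_\lambda(x)<t$ for some integer vector $\lambda>0$.*

Choose an inclusion-maximal set $A$ among the sets $A(\tilde x)$ with $c(\tilde x)=c(x)$, and take its $\lambda$ from Step 1. Among the solutions with outcome $c(x)$ and set $A$, choose $\tilde x$ so that its $X_0$-part has least weighted cost.

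We claim that this part is optimal in $X_0$. Otherwise a move in $X_0$ subtracts some $v$ with $\lambda^Tv>0$, and efficiency implies $v\in D$. Since $-v\notin A$, more than $t-s\ge s$ free items add $v$ when flipped. Make the move and one such flip. This preserves the outcome and removes nothing from $A$, contradicting the choice of $\tilde x$.

The loss of $\tilde x$ therefore comes from free items whose flip adds some $v$ with $\lambda^Tv<0$. Each such $v$ lies in $D\setminus A$, accounts for fewer than $s$ items, and satisfies $|\lambda^Tv|\le ps$. Hence the loss is at most $(2\Delta+1)^pps^2<t$.

*Step 3: Improving moves preserve efficiency.*

Let $x$ be efficient with $0<\operatorname{loss}_\lambda(x)<t$, and let $x'$ be a neighbor of smaller loss. Then $v=c(x)-c(x')$ lies in $D$, and $\lambda^Tv\ge1$. Suppose that $x''$ dominates $x'$. Its loss is below $t$, so one of the free items of cost $\pm v$ is in its cheaper position. Flipping this item adds $v$ and gives a solution dominating $x$, a contradiction. Thus $x'$ is efficient, and repeating the step leads to a supported solution. □

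Ehrgott and Klamroth showed that every graph can be extended so that connectedness fails. Theorem 2.2 gives the opposite statement as well: every $\{0,1\}$-problem with integer costs becomes connected after finitely many suitable free items are added.

## 3 Connectedness for specific problems

### 3.1 Spanning tree problems

Let $L$ be a set of edges. A node $z$ is a *pocket* of $L$ if no edge at $z$ lies in $L$, and there are two edges $e_z,f_z$ at $z$ whose other ends coincide or are joined by a path in $L$.

**Lemma 3.1** *Let $L$ contain each edge of an admissible graph independently with probability $q\in[0.7,0.75]$. With probability at least $1-Ce^{-\delta n}$, there are at least $\delta n$ pairwise nonadjacent pockets.*

**Proof:** Since $\mathbb E|L|\ge1.05n$, we have $|L|\ge1.04n$ except with probability $e^{-\Omega(n)}$. Obtain $L'$ from $L$ by deleting each edge independently with probability $0.01$.

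First condition on a set $L$ with $|L|\ge1.04n$. At least $|L'|-n$ edges lie on cycles of $L'$, so the expected number of nodes on such cycles is at least $0.02n/K$. Each such node $z$ has two edges whose other ends are connected in $L'-z$. This last event is independent of the edges at $z$, and these are all absent from $L'$ with probability at least $100^{-K}$. The expected number of pockets of $L'$ is thus at least $2\gamma n$ for a constant $\gamma>0$. With conditional probability at least $\gamma$, there are at least $\gamma n$ of them.

Now condition instead on a set $L'$ with at least $\gamma n$ pockets, and choose at least $\gamma n/(K+1)$ nonadjacent ones. The edges outside $L'$ stay outside $L$ independently, each with probability $(1-q)/(1-0.99q)\ge1/2$. A chosen pocket remains a pocket of $L$ if all its edges do so. By Chernoff's bound, at least $\delta n$ remain, except with probability $e^{-\Omega(n)}$.

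Comparing the two estimates, the probability that $|L|\ge1.04n$ and the conclusion fails is at most $\gamma^{-1}e^{-\Omega(n)}$. □

**Proof of Theorem 1.1(a):** Adjacent trees differ in one edge, so $u_i\le R-1$ in Lemma 2.2. There are at most $R^4$ tuples $(u_1,u_2,j_1,j_2)$ satisfying its inequalities. By Theorem 2.1, it suffices to show that a fixed tuple arises from a gap with probability at most $Ce^{-\delta n/R^2}$.

Write $r(g)=u_2g_1+u_1g_2$ and $\ell=u_2j_1-u_1j_2$. Consider the two choices

$$v=(j_1,-j_2),\quad h=(R-j_1,R)\qquad\text{and}\qquad v=(j_1-u_1,u_2-j_2),\quad h=(R,R-u_2+j_2).$$

The vector $v$ is $y-c(x)$ in the first case and $y-c(x')$ in the second. In both cases $h,h+v\in[R]^2$ and $r(v)=\ell>0$. The two values of $r(R,R)-r(h)$ add up to $u_1u_2+\ell\le R\min\{u_1,u_2\}$.

Take the choice with the smaller value. Then every $g\in[R]^2$ with $r(g)\ge r(h)$ satisfies

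$$(R-g_1)+(R-g_2)\le R/2.\tag{2}$$

There are at most $\binom{\lfloor R/2\rfloor+2}{2}\le0.28R^2$ such vectors, since $R\ge5$.

Put $m=\lfloor R/100\rfloor$ and $h^-=h-(m,m)$. Translating by $(m,m)$ shows that at most $0.28R^2+2mR\le0.3R^2$ vectors satisfy $r(g)\ge r(h^-)$. We may therefore fix a set $\Gamma$ of $\lceil0.7R^2\rceil\le0.75R^2$ vectors with $r(g)<r(h^-)$.

Let $L$ be the set of edges with costs in $\Gamma$. Condition on $L$ and suppose that it has $\delta n$ nonadjacent pockets. The remaining costs are independent and uniform on $[R]^2\setminus\Gamma$. Say that a pocket $z$ *fits* if, for some integer vector $d\in[m/2,m]^2$,

$$c(e_z)=h-d,\qquad c(f_z)=h+v-d,$$

and every other edge at $z$ has cost $h+v-d'$ with $0\le d'\le d$. All these vectors lie in $[R]^2$ by (2), and none lies in $\Gamma$. There are at least $(R/200)^2$ choices for $d$ and for each $d'$. The pockets thus fit independently, each with probability at least $200^{-2K}R^{-2}$. Together with Lemma 3.1, some pocket fits except with probability $Ce^{-\delta n/R^2}$.

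Let $z$ fit, and let $T$ be any spanning tree of minimum weight with respect to $r$. The edge $e_z$ is the unique cheapest edge at $z$, so it lies in $T$. The other ends of $e_z$ and $f_z$ are joined by edges cheaper than $e_z$. They are therefore joined by such edges in $T$, and this path avoids $z$. Consequently $T-e_z+f_z$ is a spanning tree of cost $c(T)+v$. Taking $T=x$ or $T=x'$, according to our choice of $v$, shows that $y$ is an outcome and hence not a gap.

For the last assertion, enlarge $C$ so that $\delta C\ge8$. If $n\ge CR^2\ln R$ and $n\to\infty$, then $n/R^2\to\infty$ and $R^4e^{-\delta n/R^2}\le e^{-\delta n/(2R^2)}$. □

For more objectives we use short cycles, as they occur in grids.

**Proposition 3.1** *Fix $p$ and $K$. Consider admissible graphs in which at least $n/K$ nodes lie on cycles of length at most $K$. There is $\gamma=\gamma(p,K)>0$ such that a random $p$-objective spanning tree instance of range $R\le n^\gamma$ has a connected efficient set with high probability.*

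**Proof:** The case $R=1$ is trivial. Let $L$ and $H$ be the sets of edges with costs $(1,\dots,1)$ and $(R,\dots,R)$, respectively. An efficient tree contains maximal forests of $L$ and of $E\setminus H$, since otherwise one exchange gives a dominating tree. The trees with these two properties form a face of the polytope. Restricting to this face changes neither $X_E$ nor its adjacency graph.

Let $z$ lie on a short cycle, with cycle edges $e,f$ at $z$. Suppose that the other cycle edges lie in $L$, the other edges at $z$ lie in $H$, and $v=c(f)-c(e)$ has entries of both signs. After deleting $H$ and contracting $L$, the edges $e,f$ are parallel and are the only edges at $z$. They thus form a free item of cost $v$ on the face.

We can select $\Omega(n)$ nodes for which these conditions involve disjoint sets of at most $2K$ edges. Each prescribed $v$ with entries of both signs and $\|v\|_\infty<R$ occurs at each selected node with probability at least $R^{-2Kp}$. For small $\gamma$, Chernoff's bound and a union bound show that all of them occur at least $(2pR)^{3p}$ times with high probability. Theorem 2.2 applies. □

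### 3.2 Knapsack problems

The multiple choice knapsack problem with equal weights selects one item from each basket. It is the spanning tree problem on a path whose edges are replaced by parallel bundles. Hence Theorem 1.1 and Proposition 3.1 apply when all basket sizes lie between two and a constant.

The other problem tested by Gorski, Klamroth and Ruzika is $KP(n,k)$, in which exactly $k$ of $n$ items are selected. Reflecting the coefficients turns their maximization into minimization.

**Proposition 3.2** *Consider a biobjective instance of $KP(n,k)$ with costs in $[R]^2$. If every vector of $[R]^2$ occurs, then $X_E$ is connected. In particular, a random instance of range $R$ is connected for all $k$ with probability at least $1-R^2e^{-n/R^2}$.*

**Proof:** Suppose that a gap exists, and write $x'=x-e+f$ in Lemma 2.2. The vector $c(e)+(j_1,-j_2)$ lies in the rectangle spanned by $c(e)$ and $c(f)$, so it is the cost of an item $g$. Its weighted cost exceeds that of $f$. Since $x$ is optimal and omits $f$, it also omits $g$. Then $x-e+g$ has outcome $y$, a contradiction. Theorem 2.1 gives connectedness, and a union bound over $[R]^2$ gives the probability estimate. □

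### 3.3 Integer flow problems

In this subsection, two integer flows are adjacent if they differ by one unit along a cycle. Cycles are regarded as $\{0,\pm1\}$-circulations.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): vectors in $\mathbb R^p$ of norm at most $\Delta$ with sum zero can be ordered so that all partial sums have norm at most $p\Delta$. Its application here follows Eisenbrand and Weismantel (2020).

**Proposition 3.3** *Consider a minimum cost flow problem with arc set $A$, finite capacities and $p$ integer objectives. Let $\Delta\ge1$ bound $\|c(g)\|_\infty$ for all cycles $g$, and put $s=(2p\Delta+1)^p$. If all capacities and supplies are multiples of an integer $t\ge2|A|s$, then the efficient integer flows are connected.*

**Proof:** By the Steinitz lemma and the pigeonhole principle, a minimal zero-sum family of integer vectors of maximum norm at most $\Delta$ has at most $s$ members. This implies:

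(∗) A family of cycles with nonpositive, nonzero total cost has a subfamily of at most $s$ cycles with the same property.

Indeed, add unit vectors to make the sum zero, split the family into minimal zero-sum parts, and take a part containing an added vector.

Let $x$ be efficient. Call a lower or upper arc bound *near* if its slack at $x$ is less than $s$.

If all near bounds are tight, any $s$ residual cycles can be added to $x$. By (∗), no nonnegative rational combination of residual cycles has nonpositive, nonzero cost. So $x$ is efficient for the linear relaxation, and hence supported (Isermann, 1974).

Otherwise, minimize the total slack of the near bounds over the flow polytope. An optimal vertex $z$ has all entries divisible by $t$, and the minimum is below $t$. The minimum is therefore zero. Decompose $z-x$ into sign-compatible cycles, and choose one, $g$, that decreases the slack of a near bound. The flow $x'=x+g$ is feasible, and no near slack has increased.

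Suppose that $x'$ is dominated. By (∗), it is dominated by a flow $x''$ with $\|x''-x'\|_\infty\le s$. The flow $x''-g$ satisfies the near bounds, because subtracting $g$ does not decrease their slack. It satisfies the other bounds, because it is within distance $s$ of $x$. It dominates $x$, a contradiction.

Thus $x'$ is efficient. Each such step enlarges the set of near bounds or decreases their total slack, so we eventually reach a supported flow. Integer flows that are optimal for the same weight differ by sign-compatible cycles of weighted cost zero. The argument of Lemma 2.1(ii) therefore connects all supported flows. □

## 4 Non-connectedness of random instances

We return to biobjective spanning trees on admissible graphs. Throughout this section $n=o(R^2\ln R)$, so $R\to\infty$. Two facts are used repeatedly.

First, for spanning trees $T,T'$ there is a bijection $\pi:T\setminus T'\to T'\setminus T$ such that every $T-e+\pi(e)$ is a spanning tree (Brualdi, 1969).

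Second, for edge weights $r$, let $\theta_e(r)$ be the minimum, over cycles through $e$, of the largest weight of another edge of the cycle. It is infinite for a bridge. It does not depend on $r(e)$, and it changes by at most $\varepsilon$ if all weights do. If $T$ is a minimum spanning tree and $T-e+f$ is a spanning tree, then

$$\theta_e(r),\ \theta_f(r)\in[r(e),r(f)].\tag{3}$$

The upper bounds follow from the fundamental cycle of $f$, and the lower bounds from the fundamental cut of $e$. Using such thresholds to control near-optimal solutions is standard; see Beier and Vöcking (2006).

### 4.1 A family of counterexamples

Fix integers $R_1,R_2$ with $R_1/R\to0.85$ and $R_2/R\to0.95$. Call an edge *low*, *middle* or *high* if its cost lies in $[1,R_1]^2$, $(R_1,R_2]^2$ or $(R_2,R]^2$, respectively. By a rule depending only on the set of low edges, choose a largest family of nonadjacent pockets of this set, together with their edges $e_z,f_z$.

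A chosen pocket is a *switch* if $e_z,f_z$ are middle and all its other edges are high. By Lemma 3.1 and Chernoff's bound, there are $\Omega(n)$ switches with high probability. Given which edges are low, middle and high, the costs of the middle edges are independent and uniform on $(R_1,R_2]^2$.

A spanning tree is *regular* if it contains exactly one of $e_z,f_z$ for each switch and remains a spanning tree when any set of these choices is reversed.

**Lemma 4.1** *Every efficient tree is regular.*

**Proof:** Let $T$ be efficient. The path in $T$ between the ends of a low edge contains no middle or high edge, since otherwise an exchange gives a dominating tree. So the other ends of $e_z$ and $f_z$ are joined in $T$ by a path $P_z$ without such edges. In particular, $T$ does not contain both $e_z$ and $f_z$. If it contained neither, $e_z$ could replace a high edge at $z$, again giving a dominating tree. Reversing other switches leaves $P_z$ intact, so each reversal is a valid exchange. □

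Our counterexamples are built from the ten numbers

$$(a_1,\dots,a_{10})=(4,4,5,5,18,18,-39,-39,-42,-42).$$

No nonempty subfamily has sum zero. Indeed, the positive members add up to $54$, so their part of a zero sum would be $39$ or $42$. The omitted positive members would add up to $15$ or $12$, which is impossible.

On the other hand, each $a_i$ is the sum of at least four other members:

$$18=4+4+5+5,\qquad 4=5+5+18+18-42,\qquad 5=4+4+18+18-39,$$

$$-42=18+18-39-39,\qquad -39=4+5+18+18-42-42.$$

Let $S_i$ be the index set of these summands.

**Lemma 4.2** *Let $\alpha,\beta>0$, $0<\eta<1/30$, $0\le\kappa\le\eta\alpha$ and $0<\sigma\le\eta\beta$. Put $r=c^1/\alpha+c^2/\beta$. Suppose that ten switches with edges $e_i,f_i$ satisfy*

$$v_i:=c(f_i)-c(e_i)=(\alpha a_i-k_i,\,-\beta a_i-\ell_i),\qquad k_i\in[\kappa,3\kappa],\quad \ell_i\in[\sigma,3\sigma].\tag{4}$$

*Let $T^*$ be a regular tree containing $e_1,\dots,e_{10}$. Suppose that every regular tree $T'$ containing these edges satisfies*

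$$c(T')\ge c(T^*)\qquad\text{or}\qquad r(T')>r(T^*)+60\eta.\tag{5}$$

*Then $X_E$ is non-connected.*

**Proof:** Define the *state* of a regular tree $T$ as $S=\{i:f_i\in T\}$, and write $v(S)=\sum_{i\in S}v_i$. By (4), $-6\eta\le r(v_i)<0$.

We first show that $T^*$ is efficient. Otherwise an efficient tree $T$, of state $S$, dominates it. Reverse the switches in $S$ to obtain $T'$. Then $r(T')<r(T^*)+60\eta$, so $c(T')\ge c(T^*)$ by (5). It follows that $v(S)=c(T)-c(T')$ is nonpositive and nonzero. In particular $S\ne\emptyset$, and $\sum_{i\in S}a_i$ is a nonzero integer. If this integer is positive, the first entry of $v(S)$ is at least $\alpha-30\kappa>0$. If it is negative, the second entry is at least $\beta-30\sigma>0$. Both cases are contradictions.

No efficient tree has state $\{i\}$. Changing that state to $S_i$ gives a dominating tree, because $|S_i|\ge4$ and (4) imply $v(S_i)\le v_i$, with strict inequality in the second entry.

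Finally, an $r$-minimal tree is efficient and has state $\{1,\dots,10\}$. Adjacent regular trees differ in at most one switch. Any path in $X_E$ from $T^*$ to this tree would therefore visit a state $\{i\}$. □

### 4.2 Ranges below the number of nodes

We reveal the second objective only coarsely at first. The remaining randomness then provides many independent opportunities for Lemma 4.2.

**Proof of Theorem 1.1(b):**

*Step 1: Parameters.* Put $\rho=\max\{1,R^2/n\}$. The assumptions give $R/\rho\to\infty$ and $n\rho/R^2=o(\ln(R/\rho))$. Choose an integer $\sigma$ with $\sigma/\rho\to\infty$ sufficiently slowly, and put

$$\tau=400\sigma,\qquad \mu=n\tau/R^2.$$

Let $\Lambda$ be the set of multiples of $20\tau$ in $[R/2000,R/1000]$. We call its elements *slopes* and write $N=|\Lambda|$. Then $N\to\infty$, $\mu\to\infty$ and $\mu=o(\ln N)$. Choose $m$ with $m/\mu\to\infty$ and $m=o(\ln N)$. Take $R_1,R_2$ to be multiples of $\tau$.

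*Step 2: Coarse costs.* Split $[R]$ into consecutive blocks of $\tau$ integers, adding the remainder to the last block. Let $\bar c^2(e)$ be $\tau/2$ plus the least element of the block containing $c^2(e)$. Put $\bar c=(c^1,\bar c^2)$, and call $\xi(e)=c^2(e)-\bar c^2(e)$ the *offset*. Then $|\xi(e)|\le2\tau$, and $\bar c$ determines the switches. Given $\bar c$, the offsets are independent, and each of the conditions

$$\xi\le-\tau/4,\qquad \xi\ge\tau/4,\qquad \xi\in[0,\sigma),\qquad \xi\in[2\sigma,3\sigma)\tag{6}$$

has probability at least $1/800$.

Call a slope $\beta$ *equipped* if ten switches satisfy $\bar c(f_i)-\bar c(e_i)=(a_i,-\beta a_i)$. In that case fix ten such switches. The number $\beta a_i$ is a multiple of $\tau$ of absolute value at most $0.042R$. Thus a given switch has the $i$-th required difference with probability $\Omega(\tau/R^2)$. Splitting the $\Omega(n)$ switches into ten groups and using $\mu\to\infty$ shows that each slope is equipped with probability $1-o(1)$.

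For a slope $\beta$, put $w=\beta c^1+c^2$ and $\bar w=\beta c^1+\bar c^2$. Let $U_\beta$ consist of the edges with

$$|\bar w(e)-\theta_e(\bar w)|\le13\tau,$$

together with the twenty edges $e_i,f_i$ if $\beta$ is equipped. Given the other costs, the displayed inequality confines $w(e)$ to an interval of length $30\tau$. This leaves $O(1)$ values of $c^1(e)$, and $O(\tau)$ values of $c^2(e)$ for each. Hence $\mathbb E|U_\beta|=O(\mu)$.

By Markov's inequality, with high probability at least $0.9N$ slopes are equipped and $\sum_\beta|U_\beta|\le mN/10$. Fix coarse costs with these properties.

*Step 3: Independent slopes.* Let $F$ be the set of edges lying in more than $N^{2/3}$ of the sets $U_\beta$. Then $|F|\le mN^{1/3}$. Discard the slopes that are not equipped, and also those for which one of the following holds.

- $|U_\beta|>m$. This discards at most $N/10$ slopes.
- One of the edges $e_i,f_i$ lies in $F$. This discards at most $|F|$ slopes, since a switch can serve only one slope.
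- Two edges $e,f\in F$ with $c^1(e)\ne c^1(f)$ satisfy $|\bar w(e)-\bar w(f)|\le5\tau$. This discards at most $|F|^2=o(N)$ slopes, since distinct slopes differ by at least $20\tau$.

At least $N/2$ slopes remain. For each of them, $U_\beta\setminus F$ meets at most $mN^{2/3}$ of these sets. We can thus greedily select at least $N^{1/3}/(2m)$ slopes whose sets $U_\beta\setminus F$ are pairwise disjoint.

*Step 4: Producing the counterexample.* Reveal the offsets in $F$. Let $\tilde c$ equal $c$ on $F$ and $\bar c$ elsewhere. For a selected slope, put $\tilde w=\beta\tilde c^1+\tilde c^2$.

The costs $\tilde c$ have the same switches as $c$, and $\tilde w(e_i)=\tilde w(f_i)$. By Lemma 4.1, we can therefore fix a regular $\tilde w$-minimal tree $T^*$ containing all $e_i$. Consider the event that

- $\xi(e_i)\in[2\sigma,3\sigma)$ and $\xi(f_i)\in[0,\sigma)$ for all $i$, and
- every other edge of $U_\beta\setminus F$ has offset at most $-\tau/4$ if it lies in $T^*$, and at least $\tau/4$ otherwise.

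By (6), this event has probability at least $800^{-m}=N^{-o(1)}$. The events for the selected slopes are independent, so one of them occurs with high probability.

For this slope, (4) holds with $\alpha=1$ and $\kappa=0$. Put $\eta=\sigma/\beta$. To verify (5), consider an exchange $T^*-e+f$ involving none of the edges $e_i,f_i$. We claim that

$$w(f)-w(e)\ge100\sigma\qquad\text{or}\qquad c(f)\ge c(e).\tag{7}$$

If $\bar w(f)-\bar w(e)>5\tau$, the first alternative holds. Otherwise $0\le\tilde w(f)-\tilde w(e)\le9\tau$. Since $\tilde w$ and $\bar w$ differ by at most $2\tau$ on each edge, (3) gives $e,f\in U_\beta$.

If one of the two edges is outside $F$, the prescribed offsets give $w(f)-w(e)\ge\tau/4=100\sigma$. If both lie in $F$, then $|\bar w(f)-\bar w(e)|\le5\tau$, so Step 3 gives $c^1(f)=c^1(e)$. Minimality of $T^*$ then gives $c^2(f)\ge c^2(e)$. This proves (7).

Let $T'$ be a regular tree containing all $e_i$. Summing (7) over Brualdi's bijection gives $c(T')\ge c(T^*)$ or $w(T')\ge w(T^*)+100\sigma$. Since $r=w/\beta$, condition (5) holds, and Lemma 4.2 applies. □

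### 4.3 Larger ranges

**Proof of Theorem 1.1(c):** By part (b) and passage to subsequences, it suffices to treat $R\ge\varepsilon n$ for fixed $\varepsilon>0$. Constants may now depend on $\varepsilon$. For a small constant $\eta$, put

$$\alpha=\lceil R/n\rceil,\qquad \beta=\lfloor R/1000\rfloor,\qquad \kappa=\lfloor\eta\alpha\rfloor,\qquad \sigma=\lfloor\eta\beta\rfloor,$$

and let $r=c^1/\alpha+c^2/\beta$.

Given the other costs, the inequality $|r(e)-\theta_e(r)|\le60\eta$ leaves $O(\alpha)$ values of $c^1(e)$ and $O(\eta\beta)$ values of $c^2(e)$ for each. Its probability is thus $O(\eta/n)$. Fix $\eta$ so small that, with probability at least $3/4$, no edge satisfies it.

Let $\mathcal E$ be the event that there are at least $\delta n$ switches and that some tree $B$ satisfies $r(T)>r(B)+60\eta$ for all trees $T\ne B$. By (3) and Brualdi's bijection, $\Pr(\mathcal E)\ge1/2$ for large $n$.

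Let $D_i$ be the set of pairs of middle cost vectors whose difference has the form $v_i$ in (4). It contains a fraction $\Omega((\kappa+1)\sigma/R^2)=\Omega(1/n)$ of all such pairs. On $\mathcal E$, no switch has costs in any $D_i$, since reversing it in $B$ would change $r$ by at most $6\eta$.

For a tuple $\mathbf z=(z_1,\dots,z_{10})$ of distinct nodes, define a set $\mathcal E_{\mathbf z}$ of instances as follows. Take any instance in $\mathcal E$ in which these nodes are switches, and replace the costs of the two middle edges at each $z_i$ by any pair in $D_i$. Conditioning on all other costs gives

$$\Pr(\mathcal E_{\mathbf z})\ge\Omega(n^{-10})\,\Pr(\mathcal E\text{ holds and all }z_i\text{ are switches}).$$

The sum over $\mathbf z$ is $\Omega(1)$. Each instance belongs to at most $10!$ of these sets, since its modified switches can be recognized. Their union therefore has probability $\Omega(1)$.

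For an instance in $\mathcal E_{\mathbf z}$, obtain $T^*$ from the original optimum $B$ by selecting $e_i$ at the ten switches. Let $T'\ne T^*$ be another regular tree containing all $e_i$. Reversing switches so that $T'$ agrees with $B$ at $z_1,\dots,z_{10}$ gives a tree $T''\ne B$. The modified costs cancel, so

$$r(T')-r(T^*)=r(T'')-r(B)>60\eta.$$

Lemma 4.2 shows that the instance is non-connected. □

## 5 Conclusion and open questions

For biobjective spanning trees on admissible graphs with uniform integer costs, connectedness has a threshold at $n$ of order $R^2\ln R$. Above it, the outcome set has no gaps with high probability, and single exchanges reach every efficient tree. Well below it, ten suitably priced exchanges separate the efficient set with probability bounded away from zero.

Our constants are large, so the results do not predict the frequencies observed in small experiments. The following questions are not settled here.

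- What is the constant in the threshold, if there is a sharp one?
- We obtain only a positive probability of non-connectedness when $R$ is at least of order $n$. Does Theorem 1.1(b) extend to this range?
- For $p\ge3$, Proposition 3.1 gives connectedness in a polynomial range. Is $R^p\ln R$ the correct order of the threshold?
- Is there a converse to Proposition 3.2, and where does the threshold lie for complete graphs and for assignment problems?

## References

Bachtler, O., F. Fritz, and S. Ruzika (2026). An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem. arXiv:2601.19615.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 855–881.

Brualdi, R. A. (1969). Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society* 1, 161–167.

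Brunsch, T. and H. Röglin (2015). Improved smoothed analysis of multiobjective optimization. *Journal of the ACM* 62(1).

da Silva, C. G., J. Clímaco, and J. Figueira (2004). Geometrical configuration of the Pareto frontier of bi-criteria {0,1}-knapsack problems. Working paper 16-2004, INESC Coimbra.

Ehrgott, M. and K. Klamroth (1997). Connectedness of efficient solutions in multiple criteria combinatorial optimization. *European Journal of Operational Research* 97, 159–166.

Eisenbrand, F., L. Rohwedder, and K. Węgrzycki (2024). Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747.

Eisenbrand, F. and R. Weismantel (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* 16(1).

Gomory, R. E. (1965). On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences* 53, 260–265.

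Gorski, J., K. Klamroth, and S. Ruzika (2011). Connectedness of efficient solutions in multiple objective combinatorial optimization. *Journal of Optimization Theory and Applications* 150, 475–497. Preprint, University of Kaiserslautern, 2006.

Gorski, J., K. Klamroth, and J. Sudhoff (2021). Biobjective optimization problems on matroids with binary costs. arXiv:2108.00709.

Gorski, J., L. Paquete, and F. Pedrosa (2012). Greedy algorithms for a class of knapsack problems with binary weights. *Computers and Operations Research* 39, 498–511.

Grinberg, V. S. and S. V. Sevast'yanov (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14, 125–126.

Isermann, H. (1974). Proper efficiency and the linear vector maximum problem. *Operations Research* 22, 189–191.

Isermann, H. (1977). The enumeration of the set of all efficient solutions for a linear multiple objective program. *Operational Research Quarterly* 28, 711–725.

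Liefooghe, A., L. Paquete, M. Simões, and J. R. Figueira (2011). Connectedness and local search for bicriteria knapsack problems. In *Evolutionary Computation in Combinatorial Optimization*, LNCS 6622. Springer.

Liu, S., T. Oki, and C. Xu (2026). Proximity theorem and FPT algorithm for minimum group-labeled matroid bases. arXiv:2610.32798.

Przybylski, A., X. Gandibleux, and M. Ehrgott (2006). The biobjective integer minimum cost flow problem – incorrectness of Sedeño-Noda and González-Martín's algorithm. *Computers and Operations Research* 33, 1459–1463.
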